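# Marchenko–Pastur Weights for the Weighted Lasso Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed number $p$ of predictors, only the mean and variance of bootstrap weights matter. When $p$ is proportional to the sample size $n$, their whole law matters, and we identify the right one. Consider least squares with iid errors and a deterministic design whose hat matrix has small off-diagonal entries and leverages bounded away from one. Marchenko–Pastur weights, divided by one minus the leverage, give asymptotically exact percentile intervals for every contrast with no dominant observation, whatever the ratio $p/n$. On designs of constant leverage, no other law of iid positive weights (up to scale) does this over an interval of ratios, and exponential weights undercover at every positive ratio. We also treat the Lasso and other convex penalties, for rotation-invariant data and a well-conditioned objective. There, in all but a vanishing fraction of coordinates, Marchenko–Pastur weighting is equivalent to adding Gaussian noise to the response, with variance equal to the mean squared residual of the perturbed fits.

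## 1 Introduction

We study the linear model

$$Y_i = x_i'\beta_0+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the errors are iid from a fixed law with mean 0 and variance $\sigma^2\in(0,\infty)$. The $n\times p$ matrix $X$ has rows $x_i'$, and $p$ may grow as fast as $n$. Given independent positive weights $W_i$, the weighted Lasso bootstrap (WLB) draws

$$\widehat\beta^w_n:=\arg\min_\beta\ \sum_{i=1}^n W_i(Y_i-x_i'\beta)^2+\lambda_n\sum_{j=1}^p|\beta_j|. \tag{2}$$

This combines the Lasso of Tibshirani (1996) with the weighted likelihood bootstrap of Newton and Raftery (1994). Ng and Newton (2018) took exponential weights and fixed $p$. Under moment and design conditions, with $X'X/n\to C$ and $\lambda_n=o(\sqrt n)$, they showed that $\sqrt n(\widehat\beta_n^w-\widehat\beta_n^{OLS})$ has conditional limit $N(0,\sigma^2C^{-1})$. The draws then approximate both a sampling distribution and a posterior. For $\lambda_n$ of order $\sqrt n$, the weights act like a Gaussian perturbation of the objective.

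Newton and Raftery left open how the weight law should be chosen, and the question recurs in Newton, Polson and Xu (2021) and Nie and Ročková (2023). First-order theory with fixed $p$ cannot decide it, since the limit depends only on the mean and variance of the weights (Ng and Newton, 2022).

Mammen (1993) justified resampling of observations for least squares contrasts when $p/n$ tends to zero quickly enough. El Karoui and Purdom (2018) showed that it fails when $p/n\to\kappa>0$. They computed the expected bootstrap variance for Gaussian designs, tuned weights numerically for each $\kappa$, and suggested that a universal correction may be difficult to find. Clarté et al. (2024) found related failures for regularized estimators. Koriyama et al. (2024) derived precise asymptotics for subsample ensembles.

We show that one explicit law works for all ratios at once. Let $M_1,\dots,M_n$ be iid, independent of the data, with the Marchenko–Pastur density

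$$\frac1{2\pi}\sqrt{\frac{4-w}{w}},\qquad 0<w<4. \tag{3}$$

Equivalently, $M_i/4$ is Beta$(1/2,3/2)$. This law has mean one and variance one.

Write $P=X(X'X)^{-1}X'$. Our results for deterministic designs assume that $X$ has full column rank and that, for some $\delta\in(0,1)$ and numbers $h_i\in[0,1-\delta]$,

$$\max_{i\ne k}|P_{ik}|\le(\log n)^{-1-\delta}\ \text{ for large } n,\qquad \max_i|P_{ii}-h_i|\to0. \tag{4}$$

The proposed weights are

$$W_i=\frac{M_i}{1-h_i}. \tag{5}$$

One may take $h_i=P_{ii}$. If the leverages are asymptotically equal, one may take $h_i=p/n$. The weights are then iid, and the denominator has no effect on least squares.

## 2 Asymptotics for WLB with Many Predictors

We first prove that the weights (5) are calibrated, then that their law is unique, and finally that they have a Gaussian equivalent under penalization.

**Notations:** The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\gamma_{\min}$ and $\gamma_{\max}$ are extreme eigenvalues. We write $\mathcal L$ for a law and $d_{BL}$ for the bounded Lipschitz distance. The statement $U_n\mid\text{data}\xrightarrow{c.d.}U$ means that $d_{BL}(\mathcal L(U_n\mid\text{data}),\mathcal L(U))\to0$ in probability. A *percentile interval* runs between the conditional $\alpha/2$ and $1-\alpha/2$ quantiles.

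For a nonzero deterministic contrast $a=a_n$, put

$$s_a^2=a'(X'X)^{-1}a,\qquad b=X(X'X)^{-1}a/s_a .$$

Then $b$ is a unit vector. We impose the usual condition for asymptotic normality of least squares,

$$\|b\|_\infty\to0. \tag{6}$$

**Theorem 2.1. *(Calibration at Every Ratio)*** *Assume* (1), (4) *and* (6). *With the weights* (5) *and* $\lambda_n=0$,

$$\frac{a'(\widehat\beta_n^w-\widehat\beta_n^{OLS})}{\sigma s_a}\,\Big|\,\text{data}\ \xrightarrow{c.d.}\ N(0,1).$$

*The percentile interval covers $a'\beta_0$ with probability tending to $1-\alpha$.*

**Corollary 2.1.1. *(Lasso with Many Adjustment Covariates)*** *Assume* (1) *and* (4), *and use the weights* (5). *Penalize in* (2) *only the coordinates in a fixed finite set $J$, each of which satisfies* (6). *Suppose that $n[(X'X)^{-1}]_{JJ}\to C^{-1}$ with $C$ positive definite, and that $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$. Then the $d_{BL}$ distance between the conditional laws of $\sqrt n(\widehat\beta^w_{n,J}-\widehat\beta^{OLS}_{n,J})$ and*

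$$\arg\min_u\Big\{-2u'\Psi+u'Cu+\lambda_0\big\|u+\sqrt n\,\widehat\beta^{OLS}_{n,J}\big\|_1\Big\}$$

*tends to zero in probability. Here $\Psi\sim N(0,\sigma^2C)$ is independent of the data.*

**Corollary 2.1.2. *(Posterior Sampling under a Gaussian Prior)*** *Let the errors be normal, with an independent prior $\beta_0\sim N(0,\sigma^2\zeta_n^{-1}I)$, and allow $p>n$. Suppose that the matrix with $n+p$ rows obtained by stacking $X$ on $\sqrt{\zeta_n}I$ satisfies* (4), *and that $a$ satisfies* (6) *for this matrix. Generate $n+p$ weights by* (5), *and let $\widehat\beta_n^w$ minimize*

$$\sum_{i=1}^nW_i(Y_i-x_i'\beta)^2+\zeta_n\sum_{j=1}^pW_{n+j}\beta_j^2 .$$

*The Kolmogorov distance between $\mathcal L(a'\widehat\beta_n^w\mid\text{data})$ and the posterior law of $a'\beta_0$ tends to zero in probability, under the joint law of parameter and data.*

**Theorem 2.2. *(Uniqueness of the Weight Law)*** *Assume* (1), (6) *and* (4) *with all $h_i=\kappa\in(0,1)$. Let $\lambda_n=0$, and let the weights be iid from a nondegenerate law $F$ on $(0,\infty)$. Define $c>0$ and $\rho_F(\kappa)$ by*

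$$V=\frac{cW_1}{1+cW_1},\qquad \mathbb EV=\kappa,\qquad \rho_F(\kappa)=\frac{1-\kappa}{\mathbb E\{V(1-V)\}}-\frac1\kappa. \tag{7}$$

*(a) The conditional limit in Theorem 2.1 becomes $N(0,\rho_F(\kappa))$. The limiting coverage is $2\Phi\{z_{1-\alpha/2}\sqrt{\rho_F(\kappa)}\}-1$.*

*(b) We have $\rho_F=1$ on some nonempty open interval if and only if $F$ is the law of a constant multiple of $M_1$. In that case $\rho_F=1$ on $(0,1)$.*

*(c) For exponential weights, $\rho_F(\kappa)<1$ for every $\kappa\in(0,1)$, and $\rho_F(\kappa)\to0$ as $\kappa\to1$.*

The last theorem lets every coordinate be penalized, at any strength. Replace the penalty in (2) by $\zeta_n\|\beta\|^2+\mathcal P_n(\beta)$, where $\zeta_n\ge0$ and the finite convex function $\mathcal P_n$ are deterministic. Let $\widehat\beta(y)$ be the unweighted penalized estimator for a response $y$, and put $S=X'X+\zeta_nI$. With an independent $g\sim N(0,I_n)$, define the Gaussian-perturbed estimator $\widehat\beta^G_n=\widehat\beta(Y+\widehat\sigma g)$ and the number $\widehat h$ through

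$$\widehat\sigma^2=\frac1n\mathbb E\big(\|Y-X\widehat\beta_n^G\|^2\mid\text{data}\big),\qquad \widehat h=\frac1{n\widehat\sigma}\mathbb E\big(g'X\widehat\beta_n^G\mid\text{data}\big). \tag{8}$$

Thus $n\widehat h$ is the degrees of freedom of the perturbed fit.

**Theorem 2.3. *(Gaussian Equivalent under Penalization)*** *Let $(X,Y)$ be random, with the same law as $(OX,OY)$ for every orthogonal matrix $O$. Let $p\ge\delta n$. Suppose that, with probability tending to one, $X\widehat\beta(Y)\neq Y$ and one of the following holds:*

*(i) $\zeta_n=0$, $\ p\le(1-\delta)n$ and $\gamma_{\min}(X'X)\ge\delta\gamma_{\max}(X'X)>0$;*

*(ii) $\zeta_n\ge\delta\gamma_{\max}(X'X)>0$.*

*On this event* (8) *has a unique solution $\widehat\sigma>0$, and $0\le\widehat h\le1/(1+\delta)$. Take $W_i=M_i/(1-\widehat h)$ and $s_j^2=\widehat\sigma^2(S^{-1})_{jj}$. Then*

$$\frac1p\sum_{j=1}^p d_{BL}\Big(\mathcal L\big(\widehat\beta^w_{n,j}/s_j\mid\text{data}\big),\ \mathcal L\big(\widehat\beta^G_{n,j}/s_j\mid\text{data}\big)\Big)\to0\quad\text{in probability}.$$

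**Discussion on Theorem 2.1:** No model for the predictors is assumed, the leverages may be unequal, and the errors need only two moments. Corollary 2.1.1 shows that the Gaussian approximation in Theorem 2.2 of Ng and Newton (2018), with the penalty left unlinearized, survives the addition of order $n$ covariates.

For an example, let the rows of $X$ be iid centered Gaussian with any nonsingular covariance, and let $p\le(1-\delta)n$. Then $P$ is a uniformly distributed projection and $b$ is uniform on the sphere. By concentration on the orthogonal group, all entries of $P-(p/n)I$ are uniformly $O_P(\sqrt{\log n/n})$, and (4) and (6) hold in probability.

The theorem does not cover heteroscedastic errors, or designs such as fixed effects for small groups, where off-diagonal entries of $P$ stay large. Our conditional limits hold in probability rather than almost surely.

**Discussion on Theorem 2.2:** At $\kappa=1/2$, numerical evaluation of (7) for exponential weights gives $\rho_F\approx0.56$. A nominal 95% interval then covers about 86% of the time.

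For Gaussian designs, formula (7) agrees with the expected bootstrap variance of El Karoui and Purdom (2018). To our knowledge, the solution of $\rho_F\equiv1$, the distributional limit for deterministic designs, and the calibration under unequal leverages are new.

A known exact formula suggests why (3) appears. If the diagonal weight matrix is replaced by a Wishart matrix with $n-1$ degrees of freedom, weighted least squares has exactly the Student law of the usual flat-prior posterior (see Ahfock, Astle and Richardson, 2021). The limiting spectrum of that matrix, divided by $n$, is (3). Our proofs do not use this formula.

**Discussion on Theorem 2.3:** The invariance holds for iid centered Gaussian rows and independent normal errors, with any $\beta_0$. Case (i) includes the Lasso with any $\lambda_n$, without sparsity or irrepresentability. Case (ii) includes the elastic net with $p>n$. The pure Lasso with $p>n$ is not covered.

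The factor $1-\widehat h$ only rescales the penalty. With no penalty, (8) gives exactly the residual sum of squares divided by $n-p$. In general, (8) mirrors the Bayesian update $\sigma^2\mid\beta,Y\sim\|Y-X\beta\|^2/\chi^2_n$. The theorem identifies the WLB with the Gaussian-perturbed Lasso, whose law was studied by Zhou (2014). It does not remove shrinkage bias, and it does not assert that the draws follow the posterior under a Laplace prior.

## 3 Appendix

Below, $K$ denotes constants that do not depend on $n$. Let $D_n=\mathrm{diag}(W_i)$ and $H=\mathrm{diag}(h_i)$. Let $A$ be $P$ with its diagonal set to zero, so that $\|A\|\le1$. Define

$$t_i=\frac{W_i-1}{1+h_i(W_i-1)},\qquad \Gamma_i=\mathbb Et_i^2,\qquad T=\mathrm{diag}(t_i).$$

Centering these variables, rather than the weights, is the idea of the coherent potential approximation (Soven, 1967).

**Lemma 3.1.** *For the weights* (5), *$\mathbb Et_i=0$ and $\Gamma_i=1/(1-h_i^2)$.*

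*Proof.* Drop the index. The case $h=0$ is immediate. The moments of (3) are the Catalan numbers, so $m(c)=\mathbb E(1+cM)^{-1}$ is the positive root of $cm^2=1-m$. For $c=h/(1-h)^2$ this gives $m(c)=1-h$. Differentiating the equation gives $cm'(c)=-h(1-h)/(1+h)$. Hence

$$\mathbb E(1+cM)^{-2}=m(c)+cm'(c)=\frac{1-h}{1+h}.$$

Since $1-ht=\{(1-h)(1+cM)\}^{-1}$, we get $\mathbb E(1-ht)=1$ and $\mathbb E(1-ht)^2=1/(1-h^2)$. Both claims follow. □

In the setting of Theorem 2.2, multiply all weights by $c(1-\kappa)/\kappa$, which leaves the estimator unchanged. Then $t_i$ has the law of $(V-\kappa)/\{\kappa(1-\kappa)\}$, and

$$\kappa(1-\kappa)\Gamma_i=1-\frac{\mathbb E\{V(1-V)\}}{\kappa(1-\kappa)}. \tag{9}$$

So in the settings of both Theorem 2.1 and Theorem 2.2 there is a constant $\theta<1$ with

$$\mathbb Et_i=0,\qquad |t_i|\le K,\qquad \Gamma_i\ge1/K,\qquad h_i(1-h_i)\Gamma_i\le\theta. \tag{10}$$

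Lemmas 3.2–3.5 apply to both settings.

**Lemma 3.2.** *Let $L_n=I+(P-H)T$. With probability tending to one, $X'X\preceq KX'D_nX$, and $\|z\|\le K\|L_nz\|$ for all $z$.*

*Proof.* We use the random paving theorem of Bourgain and Tzafriri (1991), in the form proved by Tropp (2008). For every $\delta,\varepsilon>0$ there is $\pi>0$ with the following property. If $A_n$ are $n\times n$ matrices of norm at most one with entries bounded by $(\log n)^{-1-\delta}$, and $R$ is diagonal with iid Bernoulli entries of mean at most $\pi$, then $\Pr(\|RA_nR\|>\varepsilon)\to0$.

Let $R$ select the indices with $M_i<\eta$, or those with $W_i<\eta$ in the setting of Theorem 2.2. The unselected indices have $W_i\geq\eta$. For a small fixed $\eta$, we have $\|RP\|^2=\|RPR\|\le1-\delta/2$ with probability tending to one. Then for every vector $\phi$,

$$\|\phi\|\le\sqrt{1-\delta/2}\,\|\phi\|+\|(I-P)\phi\|+\|(I-R)\phi\|,$$

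and consequently

$$\|\phi\|\le K\big\{\|(I-P)\phi\|+(\phi'D_n\phi)^{1/2}\big\}. \tag{11}$$

Taking $\phi$ in the column space of $X$ proves the first claim.

With probability tending to one we also have, for every $v$,

$$\|v\|\le K\big\{\|Pv\|+(v'D_n^{-1}v)^{1/2}\big\}. \tag{12}$$

This is immediate for the bounded weights (5). In the other setting, repeat the argument with $I-P$ and $1/W_i$ in place of $P$ and $W_i$, using $\kappa>0$.

Given $z$, set $\phi=(I-HT)z$ and $v=\phi+Tz$. Then $v=D_n\phi$, $\ z=(I-H)\phi+Hv$, and

$$L_nz=(I-P)\phi+Pv .$$

The two summands are orthogonal, so each has norm at most $e=\|L_nz\|$. With $s=\|\phi\|+\|v\|$,

$$\phi'D_n\phi=v'D_n^{-1}v=\phi'Pv+v'(I-P)\phi\le es.$$

Now (11) and (12) give $s\le K(e+\sqrt{es})$. Hence $\|z\|\le s\le Ke$. □

Let $\mathbb E_k$ integrate out $W_k$, and put $\Delta_k=I-\mathbb E_k$. A random variable has *degree at most $m$* if it is a sum of square-integrable functions, each depending on at most $m$ weights. For such a variable $f$, the Hoeffding decomposition gives

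$$\sum_k\mathbb E(\Delta_kf)^2\le m\,\mathbb Ef^2. \tag{13}$$

**Lemma 3.3.** *Let $u_i$ be a mean-zero function of $W_i$ with $|u_i|\le K$. Let $f_i$ have degree at most $m$ and not depend on $W_i$. Then*

$$\mathbb E\Big(\sum_iu_if_i\Big)^2\le(m+1)K^2\sum_i\mathbb Ef_i^2.$$

*Proof.* For $i\neq k$,

$$\mathbb E(u_iu_kf_if_k)=\mathbb E(u_iu_k\,\Delta_kf_i\,\Delta_if_k),$$

because each discarded term contains $u_k$ or $u_i$ as an independent mean-zero factor. The off-diagonal terms therefore sum to at most $K^2\sum_{i,k}\mathbb E(\Delta_kf_i)^2$. Apply (13) and add the diagonal terms. □

Call a sequence of random vectors $z\in\mathbb R^n$ *admissible* if:

- its coordinates are multilinear polynomials in $t_1,\dots,t_n$, of degree bounded in $n$;
- $z_i$ does not involve $t_i$;
- $\mathbb E\|z\|^2=O(1)$ and $\max_i\mathbb Ez_i^2\to0$.

By (10) and hypercontractivity (Mossel, O'Donnell and Oleszkiewicz, 2010), a multilinear polynomial $f$ of degree at most $m$ in the $t_i$ satisfies $\mathbb Ef^4\le K_m(\mathbb Ef^2)^2$. In particular, $\sum_i\mathbb Ez_i^4\to0$ for admissible $z$.

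**Lemma 3.4.** *Let $z$ be admissible and $\xi=Tz$. Let $B$ be deterministic, with $\|B\|=O(1)$ and $\omega_n=\max_{i\ne k}|B_{ik}|\to0$. Then:*

*(a) $\sup_{\|x\|=1}\mathbb E(x'\xi)^2\to0$;*

*(b) $\|B\xi\|_\infty\to0$ in probability;*

*(c) if $B$ has zero diagonal, there is an admissible $\psi$ with $\mathbb E\|B\xi-\psi\|^2\to0$;*

*(d) $\mathbb E\big|\xi'B\xi-\sum_iB_{ii}\Gamma_iz_i^2\big|\to0$.*

*Proof.* Constants here may depend on the degree of $z$.

(a) Lemma 3.3 gives $\mathbb E(x'\xi)^2\le K\sum_ix_i^2\mathbb Ez_i^2\le K\max_i\mathbb Ez_i^2$.

(b) The coordinates of $B\xi$ are multilinear. By hypercontractivity and (a),

$$\sum_j\mathbb E(B\xi)_j^4\le K\max_j\mathbb E(B\xi)_j^2\cdot\mathbb E\|B\xi\|^2\to0.$$

(c) Put $\psi_j=\mathbb E_j(B\xi)_j$, which deletes the monomials containing $t_j$. By (a), $\psi$ is admissible. Moreover $(B\xi-\psi)_j=\sum_{i\neq j}B_{ji}t_i\Delta_jz_i$. Lemma 3.3 and (13) give

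$$\mathbb E\|B\xi-\psi\|^2\le K\omega_n^2\sum_{i,j}\mathbb E(\Delta_jz_i)^2\le K\omega_n^2\,\mathbb E\|z\|^2\to0.$$

(d) Apply (c) to the off-diagonal part of $B$. Up to a term tending to zero in $L^1$, the difference in (d) equals

$$\sum_i(t_i^2-\Gamma_i)B_{ii}z_i^2+\sum_it_iz_i\psi_i.$$

By Lemma 3.3, its second moment is at most $K\sum_i\mathbb E(z_i^4+\psi_i^4)$, which tends to zero. □

**Lemma 3.5.** *Assume* (6). *Put $\phi=X(X'D_nX)^{-1}X'b$ and $d=D_n\phi-b$, and let $\widetilde d$ be an independent copy of $d$. Then, in probability,*

$$b'\phi\to1,\qquad \|d\|_\infty\to0,\qquad d'\widetilde d\to0,\qquad \|d\|^2\to\rho,$$

*where $\rho=1$ for the weights* (5) *and $\rho=\rho_F(\kappa)$ in the setting of Theorem 2.2.*

*Proof.* Let $\xi=(D_n-I)\phi$ and $z=\phi+H\xi$. From $P\phi=\phi$ and $PD_n\phi=b$ we obtain

$$\xi=Tz,\qquad \phi=b-P\xi,\qquad d=(I-P)\xi,\qquad L_nz=b. \tag{14}$$

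We approximate $z$ by admissible vectors. The vector $z^{(0)}=b$ is admissible by (6). Given $z^{(l)}$, let $z^{(l+1)}$ be the admissible approximation to $-ATz^{(l)}$ from Lemma 3.4(c). Since $P^2=P$,

$$(A^2)_{ii}=P_{ii}(1-P_{ii}),\qquad (A^2)_{ik}=P_{ik}(1-P_{ii}-P_{kk})\quad(i\neq k).$$

Thus Lemma 3.4(d) applies to $A^2$, and (10) gives $\mathbb E\|z^{(l+1)}\|^2\le\theta\,\mathbb E\|z^{(l)}\|^2+o(1)$.

For fixed $m$, the sum $\bar z=\sum_{l<m}z^{(l)}$ is admissible. As $\|P-H-A\|\to0$, telescoping shows that $L_n\bar z-b+z^{(m)}\to0$ in $L^2$. Lemma 3.2 and Markov's inequality yield

$$\limsup_n\Pr(\|z-\bar z\|>\varepsilon)\le K\theta^m/\varepsilon^2,$$

with $K$ independent of $m$. Also $\|z\|\le K$ with probability tending to one. Letting $m\to\infty$, we see that conclusions (a), (b) and (d) of Lemma 3.4 hold for $z$ with convergence in probability. In (a), the convergence is uniform over deterministic unit vectors.

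The first three claims now follow from (14). For the third, condition on $\widetilde d$, whose norm is bounded in probability.

Next apply (d) to $I-P$ and to $A^2$. Using $z=b-(P-H)\xi$ and $b'A\xi\to0$, we find

$$\|d\|^2=\sum_i(1-h_i)\Gamma_iz_i^2+o_P(1),\qquad \sum_i\{1-h_i(1-h_i)\Gamma_i\}z_i^2=1+o_P(1). \tag{15}$$

For the weights (5), Lemma 3.1 shows that the coefficient of $z_i^2$ is $1/(1+h_i)$ in both sums. Hence $\|d\|^2\to1$, whatever the leverages.

In the other setting all $\Gamma_i$ equal a common $\Gamma$, and (15) gives the limit $(1-\kappa)\Gamma/\{1-\kappa(1-\kappa)\Gamma\}$. By (9), this is $\rho_F(\kappa)$. □

These lemmas suffice for the first two theorems.

*Proof of Theorem 2.1 and Theorem 2.2(a).* Because $X'd=0$,

$$a'(\widehat\beta^w_n-\widehat\beta_n^{OLS})/s_a=d'\epsilon,\qquad a'(\widehat\beta_n^{OLS}-\beta_0)/s_a=b'\epsilon.$$

Condition on two independent weight vectors. By Lemma 3.5 and the Lindeberg theorem, $(d'\epsilon,\widetilde d'\epsilon)$ converges in law to two independent $N(0,\rho\sigma^2)$ variables. As in Hoeffding (1952), expanding the square then gives

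$$\mathbb E\Big|\mathbb E\big(e^{\mathrm i s\,d'\epsilon}\mid\epsilon\big)-e^{-s^2\rho\sigma^2/2}\Big|^2\to0\quad\text{for every real } s.$$

This proves the conditional limits. The coverage statements follow because the conditional quantiles converge in probability, while $b'\epsilon$ converges in law to $N(0,\sigma^2)$ by (6). □

*Proof of Corollary 2.1.1.* Every fixed nonzero contrast supported on $J$ satisfies (6). Let $U_n$ be the vector $\sqrt n(\widehat\beta^w_{n,J}-\widehat\beta^{OLS}_{n,J})$ computed with no penalty. By Theorem 2.1 and the Cramér–Wold device, its conditional limit is $N(0,\sigma^2C^{-1})$. The limit $b'\phi\to1$ and polarization show that

$$C_n^w:=\big(n[(X'D_nX)^{-1}]_{JJ}\big)^{-1}\to C\quad\text{in probability}.$$

After minimizing over the unpenalized coordinates, the penalized vector minimizes

$$(u-U_n)'C_n^w(u-U_n)+n^{-1/2}\lambda_n\big\|u+\sqrt n\,\widehat\beta^{OLS}_{n,J}\big\|_1 .$$

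This objective is strongly convex, and the subgradients of $\|\cdot\|_1$ are bounded. Its minimizer is therefore locally Lipschitz in $(U_n,C_n^w,\lambda_n/\sqrt n)$, uniformly in the shift inside the norm. The result follows. □

*Proof of Corollary 2.1.2.* Append $p$ zeros to $Y$. The stacked regression has error vector $(\epsilon',-\sqrt{\zeta_n}\beta_0')'$, whose entries are iid $N(0,\sigma^2)$. The proof of Theorem 2.1 applies to it. The least squares estimate and $\sigma^2s_a^2$ for the stacked design give exactly the mean and variance of the normal posterior of $a'\beta_0$. □

*Proof of Theorem 2.2(b) and (c).* View $\kappa=\mathbb EV$ as an increasing function of $c$. Then $c\kappa'(c)=\mathbb E\{V(1-V)\}$, so $\rho_F=1$ is equivalent to

$$c\kappa'=\frac{\kappa(1-\kappa)}{1+\kappa},\qquad\text{that is,}\qquad \frac{\mathrm d}{\mathrm d\log c}\log\frac{\kappa}{(1-\kappa)^2}=1 .$$

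On an interval, this holds exactly when $\kappa/(1-\kappa)^2=sc$ for some $s>0$. In the notation of Lemma 3.1, this says $\mathbb E(1+cW_1)^{-1}=m(sc)$. Analytic continuation and Stieltjes inversion show that $W_1$ has the law of $sM_1$. Conversely, that law satisfies the equation for every $c$. This proves (b).

For standard exponential weights, integration by parts gives $\kappa=c\,\mathbb E(1-V)^2$. Hence $c\kappa'=1-\kappa-\kappa/c$, and $\rho_F<1$ is equivalent to

$$f(c):=c(1-\kappa)-\kappa(1+\kappa)>0.$$

The expansion $\kappa=c-2c^2+6c^3-24c^4+O(c^5)$ gives $f(c)=2c^4+O(c^5)$, so $f$ is positive near zero. At any positive zero of $f$, we have $c=\kappa(1+\kappa)/(1-\kappa)$ and $\kappa'=\kappa^2/c^2$. Therefore

$$f'(c)=1-\kappa-\kappa'(c+1+2\kappa)=\frac{2\kappa^2(1-\kappa)}{(1+\kappa)^2}>0,$$

where $\kappa'$ multiplies the bracket. So $f$ has no first positive zero, and $f>0$ throughout.

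Finally, $c(1-\kappa)=\mathbb E(c^{-1}+W_1)^{-1}\to\infty$ as $c\to\infty$. Thus

$$\rho_F=\Big\{1-\frac{\kappa}{c(1-\kappa)}\Big\}^{-1}-\frac1\kappa\to0 .$$

□

We turn to Theorem 2.3. For two responses differing by a vector $w$, let $\Delta$ be the difference of the unweighted estimators. Monotonicity of $\partial\mathcal P_n$ and the Cauchy–Schwarz inequality give

$$\|X\Delta\|^2\le\Delta'S\Delta\le\Delta'X'w\le w'XS^{-1}X'w. \tag{16}$$

In both cases of the theorem, $\mathrm{tr}(XS^{-1}X')\le n/(1+\delta)$. By (16), the map

$$\nu\mapsto\big\{n^{-1}\mathbb E\big(\|Y-X\widehat\beta(Y+\nu g)\|^2\mid\text{data}\big)\big\}^{1/2}$$

is a contraction of $[0,\infty)$. It is positive at zero, so it has a unique fixed point $\widehat\sigma>0$. Inequality (16) also gives $0\le\widehat h\le1/(1+\delta)$.

By invariance, we may write $(X,Y)=(OX_0,OY_0)$, where $O$ is Haar distributed and independent of $(X_0,Y_0)$. The quantities $S$, $\widehat\sigma$ and $\widehat h$ do not depend on $O$. It suffices to treat an arbitrary deterministic sequence $(X_0,Y_0)$ satisfying the hypotheses. Rescaling the response and the penalty, we assume $\widehat\sigma=1$.

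Write $h=\widehat h$ and $\Gamma=1/(1-h^2)$, and define $T$ with all $h_i=h$. Let $\ell(\xi)$ be the unweighted estimator for the data $(X_0,Y_0+\xi)$, and set

$$\Lambda(\xi)=\sqrt\Gamma\,\{Y_0-X_0\ell(\xi)+h\xi\}.$$

**Lemma 3.6.** *The map $\Lambda$ is $K$-Lipschitz. Let $G$ and $\widetilde G$ be jointly normal, each $N(0,I_n)$, with cross-covariance $qI_n$ for some $q\in[0,1]$. Then*

$$\mathbb E\,\mathrm{tr}\nabla\Lambda(G)=0,\qquad \mathbb E\|\Lambda(G)\|^2=n,\qquad 1-\frac{1-q}2\le\frac1n\mathbb E\{\Lambda(G)'\Lambda(\widetilde G)\}\le1 .$$

*Proof.* The fitted values are a proximal map of the response. So the Jacobian $Q$ of $X_0\ell$ is almost everywhere symmetric, with eigenvalues in $[0,1]$. This gives the Lipschitz bound. Stein's lemma and (8) give $\mathbb E\,\mathrm{tr}\,Q=nh$, and hence the first identity. They also give

$$\mathbb E\|\Lambda(G)\|^2=\Gamma(n-2nh^2+nh^2)=n .$$

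By the Hermite expansion, $n^{-1}\mathbb E\{\Lambda(G)'\Lambda(\widetilde G)\}$ is a power series in $q$ with nonnegative coefficients. At $q=1$ its value is one and its derivative is

$$\frac\Gamma n\,\mathbb E\,\mathrm{tr}\{(hI-Q)^2\}\le\Gamma h(1-h)=\frac h{1+h}\le\frac12 .$$

Convexity in $q$ completes the proof. □

The next proof uses the conditioning method of vector approximate message passing (Rangan, Schniter and Fletcher, 2019). We start the iteration at its stationary variance, as in Donoho and Montanari (2016), and add small noise to avoid degeneracy, as in Berthier, Montanari and Nguyen (2020).

**Lemma 3.7.** *Let $T_1$ and $T_2$ come from independent weight vectors, put $\bar T_r=T_r/\sqrt\Gamma$, and fix $\eta\in(0,1)$. On an enlarged probability space there are random vectors $\xi_1,\xi_2$ and mutually independent $N(0,I_n)$ vectors $G_1,G_2$ such that $\|\xi_r-G_r\|=o_P(\sqrt n)$ and, with probability tending to one,*

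$$\|O\xi_r-\bar T_rO\Lambda(\xi_r)\|^2\le K\eta n,\qquad r=1,2.$$

*The constant $K$ does not depend on $\eta$.*

*Proof.* Choose $m\ge2$ with $2^{-m}\le\eta$. Take independent standard normal vectors $\xi_r^0$ and $g_r^k$. First for $r=1$ and then for $r=2$, run

$$a_r^k=\sqrt{1-\eta}\,\Lambda(\xi_r^{k-1})+\sqrt\eta\,g_r^k,\qquad z_r^k=Oa_r^k,\qquad \xi_r^k=O'\bar T_rz_r^k,\qquad k=1,\dots,m.$$

We construct vectors $Z_r^k$ and $G_r^k$ within $o_P(\sqrt n)$ of $z_r^k$ and $\xi_r^k$, with $G_r^0=\xi_r^0$. Each family will have iid centered Gaussian rows and be independent of the weights and of the $g_r^k$. Let $\bar a_r^k$ be $a_r^k$ with $G_r^{k-1}$ in place of $\xi_r^{k-1}$. For $k,l\geq1$, the covariances within a row will be

$$\mathrm{Cov}(Z_r^k,Z_s^l)=\tfrac1n\mathbb E\{(\bar a_r^k)'\bar a_s^l\},\qquad \mathrm{Cov}(G_r^k,G_s^l)=\mathbb 1_{\{r=s\}}\mathrm{Cov}(Z_r^k,Z_r^l). \tag{17}$$

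Each $G_r^0$ will be independent of the other $G$'s. By Lemma 3.6, these rules make all variances equal to one. The terms $g_r^k$ make both covariance matrices at least $\eta I$.

Proceed by induction. At any stage, $O$ has been used only through finitely many relations $Ox_j=y_j$. The $x_j$ are earlier vectors $a^k_r$ and $\xi^k_r$ with $k\ge1$, and the $y_j$ are the corresponding $z_r^k$ and $\bar T_rz_r^k$. Given the past, including the weights and auxiliary normal vectors, $O$ is Haar distributed subject to these relations.

Decompose a new vector as $x=\sum_jc_jx_j+x^\perp$, with $x^\perp$ orthogonal to the $x_j$. Then $Ox^\perp$ is uniform on a sphere in a subspace of bounded codimension. Therefore

$$Ox=\sum_jc_jy_j+\frac{\|x^\perp\|}{\sqrt n}\,\{\widetilde g+o_P(\sqrt n)\}, \tag{18}$$

where $\widetilde g$ is standard normal and independent of the past, and the remainder is measured in Euclidean norm. The same formula holds for $O'$, with the $x_j$ and $y_j$ exchanged.

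The coefficients in (18) are determined by inner products, which the induction hypothesis evaluates as follows.

- By the Gaussian Poincaré inequality, inner products among the $\bar a$'s and $G$'s have variance $O(n)$. Stein's lemma and Lemma 3.6 show that every inner product of an $\bar a$ with a $G$ has mean zero. So, up to $o_P(n)$, the $a$'s are orthogonal to the $\xi$'s, and their own inner products are $n$ times the first covariance in (17).
- By Lemma 3.1, the diagonal entries of $\bar T_1$ and $\bar T_2$ are independent and bounded, with mean zero and variance one. So, up to $o_P(n)$, the vectors $\bar T_rz_r^k$ are orthogonal to the $z$'s, and their own inner products are $n$ times the second covariance in (17).

The normalized Gram matrices are thus within $o_P(1)$ of deterministic block diagonal matrices that are at least $\eta I$. Hence the $c_j$ and $\|x^\perp\|/\sqrt n$ are within $o_P(1)$ of the Gaussian regression coefficients and residual standard deviation prescribed by (17). Use these deterministic values, the earlier Gaussian vectors and $\widetilde g$ to define the next $Z$ or $G$. This completes the induction.

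Let $q_k=\mathrm{Cov}(G_r^k,G_r^{k-1})$, so that $q_1=0$. By (17) and Lemma 3.6, $q_k\in[0,1]$ and

$$1-q_{k+1}\le\eta+(1-q_k)/2.$$

Hence $1-q_m\le4\eta$. Take $\xi_r=\xi_r^{m-1}$ and $G_r=G_r^{m-1}$. Then

$$O\xi_r-\bar T_rO\Lambda(\xi_r)=O(\xi_r^{m-1}-\xi_r^m)+\bar T_rO\{a_r^m-\Lambda(\xi_r^{m-1})\}.$$

Each summand has squared norm at most $K\eta n$ with probability tending to one. □

It remains to pass from these approximate solutions to the bootstrap draws.

*Proof of Theorem 2.3.* Fix one of the two replicates in Lemma 3.7 and drop its index. Put $w=O\xi$ and $e=Y-X\ell(\xi)$. Then $\ell(\xi)$ is the unweighted estimator for $(X,Y+w)$, and

$$\{I+h(D_n-I)\}\{O\xi-\bar TO\Lambda(\xi)\}=e+w-D_ne .$$

The weights are bounded, so $\|e+w-D_ne\|^2\le K\eta n$ with probability tending to one.

Let $\Delta=\widehat\beta_n^w-\ell(\xi)$. Subtracting the two optimality conditions and using monotonicity of $\partial\mathcal P_n$ gives

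$$\Delta'(X'D_nX+\zeta_nI)\Delta\le\|X\Delta\|\,\|e+w-D_ne\| .$$

We also have $S\preceq K(X'D_nX+\zeta_nI)$ with probability tending to one. This is immediate in case (ii). In case (i), $P$ is a uniformly distributed projection and $W_i\ge M_i$, so it follows from Lemma 3.2 applied conditionally on $X$ with $h_i=p/n$.

Hence $\Delta'S\Delta\le K\eta n$. By (16), the same bound holds with $\ell(G)$ in place of $\ell(\xi)$. Since $S$ has bounded condition number and $p\ge\delta n$, with probability tending to one

$$\frac1p\sum_{j=1}^p\frac{\{\widehat\beta^{w,r}_{n,j}-\ell_j(G_r)\}^2}{s_j^2}\le K\eta,\qquad r=1,2. \tag{19}$$

Let $f$ be 1-Lipschitz and bounded by one. Define

$$f_j(x)=f\Big(\frac{x-\mathbb E\ell_j(G)}{s_j}\Big)-c_j,$$

where $c_j$ is chosen so that $\mathbb Ef_j(\ell_j(G))=0$. The two bootstrap draws are independent given $O$, so

$$\mathbb E\Big[\big\{\mathbb E\big(f_j(\widehat\beta^w_{n,j})\mid O\big)\big\}^2\Big]=\mathbb E\big[f_j(\widehat\beta_{n,j}^{w,1})f_j(\widehat\beta_{n,j}^{w,2})\big].$$

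The right side becomes zero if the draws are replaced by the independent vectors $\ell(G_1)$ and $\ell(G_2)$. By (19), its average over $j$ is at most $K\sqrt\eta+o(1)$. The left side does not involve $\eta$, so this average tends to zero.

By (16), $\ell_j/s_j$ is 1-Lipschitz, so $\ell_j(G)/s_j$ has variance at most one. These laws are therefore uniformly tight after centering. For any prescribed accuracy, finitely many functions $f$ then control the $d_{BL}$ distance to them, uniformly in $j$ and $n$. Since $\ell(G)$ has the conditional law of $\widehat\beta_n^G$, the theorem follows. □
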